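\documentclass[preprint,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\mathop{\rm dist}\nolimits}

\begin{document}

\title{Spike train statistics for mistuned musical accords}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two noisy integrate-and-fire sensors, each driven by a pure tone, excite a refractory interneuron. The interspike interval (ISI) distribution of this system is known to be sharp when the frequencies are in a simple ratio $m/n$. We ask what remains of the effect when the accord is mistuned. We prove that at irrational ratios the long-time ISI distribution is the restriction of an infinitely differentiable function of the ratio, from which it deviates at $m/n$ by at most $Ce^{-\eta(m+n)}$. For cosine inputs and almost all amplitudes and leak rates of the sensors, the deviation is nonzero at every rational ratio in $(1,4]$. On this range the distribution is therefore continuous exactly at the irrational ratios. In an idealized model with input peaks of zero width, and for nonresonant refractory periods, we find that just ratios survive mistuning as corners. If the interneuron's memory is shorter than both input periods, the weight of the blurred part of the distribution has an explicit corner at each just ratio. If the interneuron is purely refractory, its firing rate has a corner precisely when the refractory period exceeds the shorter input period, for almost all transmission probabilities.
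\end{abstract}

\maketitle

\section{Introduction}

Noisy threshold elements are sensitive to arithmetic relations between the frequencies that drive them. The best known example is ghost stochastic resonance, in which a neuron fires at a fundamental frequency absent from its input \cite{Chialvo,Balenzuela}. Ushakov, Dubkov and Spagnolo \cite{UDS} found another in a system of two sensors and one interneuron. Consonant two-tone chords, or \emph{accords}, give a sharp ISI distribution (ISID) at the output, and dissonant ones give a blurred distribution. Their explanation uses the $m+n-1$ states available to the interneuron at the frequency ratio $m/n$. Their later analysis of spike train regularity \cite{UDS2} also concerns such ratios.

As is noted in Ref.~\cite{UDS}, present-day music does not use this just intonation. An equally tempered fifth has the ratio $2^{7/12}$. It differs from $3/2$ by about $0.1\%$, yet it has no finite set of states. This leads to our question: \emph{what is left of a consonance in the spike train when the accord is slightly mistuned?}

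Inharmonic inputs to a similar circuit have been simulated in studies of pitch shift \cite{Balenzuela}. The closest theory is that of dissipative systems under two-frequency forcing \cite{Casado,Cubero,Olivera}. Given a unique asymptotic regime, it shows that a long-time average at an irrational ratio is an average over the phases, while additional Fourier terms are allowed at a rational ratio. We use this selection rule. By itself it does not say whether the allowed terms are present, how large they are, or whether the phase average retains any trace of the rational ratios. Quasi-periodic regimes have been constructed rigorously for diffusions without reset \cite{Feng}.

Our answer has two parts. The first concerns the full stochastic equations. The ISID at irrational ratios extends smoothly to all ratios, and a just accord deviates from this extension by an amount exponentially small in $m+n$ (Theorem~\ref{th1}). For cosine inputs and almost all sensor parameters, every just accord within two octaves does deviate (Theorem~\ref{th2}). Thus no improvement of the tuning, short of exactness, recovers the long-time ISID of a just fifth.

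The second part concerns an idealization in which the peaks of the sensors' distributions have zero width. Here the statistics of mistuned accords do mark the just ratios. They contain terms proportional to $|nf_1-mf_2|$, the beat frequency of the mistuned consonance, where $f_1>f_2$ are the input frequencies. Excluding a discrete set of refractory periods for each ratio, we compute this term for the blurred part of the ISID when the interneuron's memory is short (Theorem~\ref{th3}). For a purely refractory interneuron we find the exact threshold beyond which such a term generically appears in the mean firing rate (Theorem~\ref{th4}). Corners at rational rotation numbers are familiar from Aubry--Mather theory and Sturmian measures \cite{Mather,Bousch}, although we do not use those results.

We describe the model first, then study the full system and the narrow-peak one. At the end we compare the results with the hypotheses of Helmholtz and of Boomsliter and Creel.

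\section{Model}

The system of Ref.~\cite{UDS}, with input phases $\theta_i$ added, is
\begin{equation}
\begin{aligned}
dv_i&=[-\mu_iv_i+A_i\cos(\Omega_it+\theta_i)]\,dt+\sqrt{D_i}\,dW_i-dN_i,\qquad i=1,2,\\
dv&=-\mu v\,dt+k_1\,dN_1+k_2\,dN_2+\sqrt D\,dW .
\end{aligned}
\label{model}
\end{equation}
The Wiener processes are independent, and all constants except the phases are positive. Sensor $i$ fires when $v_i$ reaches $1$ and is then reset to $0$. The process $N_i$ counts its spikes, each of which gives the interneuron a \emph{kick} $k_i$.

The interneuron fires when $v\ge1$. For a refractory period $T$ it then neither receives nor emits spikes. It restarts from a value $v_r$, drawn independently each time from a fixed law on $(-\infty,1)$ with finite variance. This covers the value $-0.1$ of Ref.~\cite{UDS}, with or without a subthreshold spread caused by noise. In the \emph{initial state}, $v_1=v_2=0$ and the interneuron has just fired.

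The input periods are $a=2\pi/\Omega_1$ and $b=2\pi/\Omega_2$, with $a<b$. An accord is \emph{just} if $\Omega_1/\Omega_2=m/n$ with coprime integers $m>n$. In that case we put
\[
P=ma=nb,\qquad g=a/n=b/m .
\]
Thus $P$ is the overall period and $a\Z+b\Z=g\Z$.

For a Borel set $E\subset(0,\infty)$, let $R(E)$ be the long-time number, per unit time, of output ISIs with length in $E$. We prove below that this limit exists. The total mass $r$ of $R$ is the firing rate, and $\rho=R/r$ is the ISID. We write $\|\cdot\|$ for the total variation norm and $\langle\cdot\rangle$ for expectation.

\section{Theoretical study of the full system}

Let $\xi=(\theta_1,\theta_2,A_1,A_2,\mu_1,\mu_2,\Omega_1,\Omega_2)$, and keep the other parameters fixed. In the first three subsections $\xi$ ranges over a compact set of admissible values. The positive constants $C,c,\gamma$ are uniform on this set and may change from line to line.

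\subsection{Loss of memory}
\label{memory}

The Markov state consists of $v_1$, $v_2$, and either $v$ or the remaining refractory time. Put $y_i=v_i-1/2$. A reset does not change $y_i^2$, so It\^o's formula gives
\begin{equation}
d(y_i^2)\le(C-\mu_iy_i^2)\,dt+2\sqrt{D_i}\,y_i\,dW_i .
\label{ito}
\end{equation}
Let $v_-=\max(-v,0)$, with $v_-=0$ during refractory periods. Kicks and spikes do not increase $v_-^2$, and between them its drift is at most $D-2\mu v_-^2$. Restarts are at least $T$ apart, and each adds at most $\langle v_r^2\rangle$ on average. Hence $\langle v_-^2\rangle$ has a bound independent of the sensors, and $V=1+y_1^2+y_2^2+v_-^2$ satisfies
\begin{equation}
\langle V(t)\rangle\le e^{-ct}V(0)+C .
\label{lyap}
\end{equation}

Fix $0<\delta\le1/8$ such that $v_r\in[-1/\delta,1-4\delta]$ with positive probability. To \emph{steer} a neuron over a bounded time interval means to restrict to the following event. The increment of its noise term stays within $\delta$ of a prescribed continuous piecewise linear path and, for the interneuron, the boundedly many restart values lie in $[-1/\delta,1-4\delta]$. This event has a positive probability that does not depend on the past.

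Start from $V\le B$ and steer all three neurons with slope $-K$, where $K$ is large. Subtract from each potential the deviation of its noise from the prescribed path. Between jumps the result decreases at bounded speed, and at speed at least $2$ whenever the potential exceeds $-1$. So a neuron that receives no kicks can fire only during the first unit of time. After that time, and after any reset or restart, its potential stays below $1-2\delta$.

The sensors are therefore silent after time $1$, and the interneuron after time $2$. At time $T+2$ the three potentials lie in a compact box below the thresholds, determined by $B$. Until the next spike they are independent nondegenerate diffusions. Killed at the thresholds, they have a unit-time transition density that is bounded below on this box. Thus every transition kernel $\Pi$ over a time $T+3$ satisfies $\Pi(x,\cdot)\ge\alpha\pi$ on $\{V\le B\}$, with a fixed $\alpha>0$ and a fixed probability measure $\pi$.

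We apply Harris' theorem in the following form \cite[Theorem~1.3]{HM}. Suppose that $\Pi V\le\lambda V+C_0$ with $\lambda<1$, and that this minorization holds with $B>2C_0/(1-\lambda)$. Then $\Pi$ strictly contracts differences of probability measures in a norm $\int(1+\beta V)\,|\cdot|$, where $\beta>0$ and the contraction factor depend only on $\lambda,C_0,B,\alpha$. Iterating over successive kernels, we get
\begin{equation}
\|\mathrm{Law}_x(t)-\mathrm{Law}_{x'}(t)\|\le C\,[V(x)+V(x')]\,e^{-\gamma t}.
\label{forget}
\end{equation}

If $v_-$ is bounded, steering the interneuron steeply upwards makes it fire within time $T+1$, whatever the sensors do. Let $\Pi^\circ$ be the kernel killed at the first output spike. After decreasing $\alpha$, we have $\Pi^\circ1\le1-\alpha$ on $\{V\le B\}$. For $\beta=\alpha/(2C_0)$, the function $\Pi^\circ(1+\beta V)$ is at most $1-\alpha/2+\beta\lambda V$ on that set and at most $1+\beta(1+\lambda)V/2$ outside it. Both bounds are below a fixed fraction of $1+\beta V$. Therefore
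\begin{equation}
\Pr{}_x\{\text{no output during a time }t\}\le CV(x)e^{-\gamma t}.
\label{silence}
\end{equation}
The same steering and the bound on $\langle v_-^2\rangle$ show that the mean firing rate is at least some $r_{\min}>0$ \emph{independent of all sensor parameters}. The rate is also at most $1/T$.

\subsection{Dependence on the parameters}

We shall use the following lemma twice.

\begin{lemma}\label{two}
Let $G_L$ be Banach-valued functions, holomorphic near the closed unit polydisc of $\mathbb C^d$. Suppose that $\|G_L\|\le Ce^{CL}$ on the polydisc and $\|G_L\|\le Ce^{-\gamma L}$ at its real points. Then $\|G_L\|\le Ce^{-\gamma L/2^d}$ on a concentric polydisc whose radius depends only on $C,\gamma,d$.
\end{lemma}

\noindent\emph{Proof.} For $d=1$, the two-constants theorem on each half-disc gives $\|G_L(\zeta)\|\le Ce^{[Cw-\gamma(1-w)]L}$, where $w$ is the harmonic measure of the semicircle seen from $\zeta$. Since $w\to0$ as $\zeta\to0$, the exponent is at most $-\gamma L/2$ near $0$. For $d>1$, repeat this in one variable after another. $\square$

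Start the system from its initial state at time $-L$, with $L\ge1$. Let $M^L_\xi(E)$ be the mean number of output spikes in $[0,1)$ that are followed by an ISI in $E\cap(0,L]$. Equations (\ref{lyap})--(\ref{silence}) show that there is a limit measure $M_\xi$ and that
\begin{equation}
\|M^L_\xi-M_\xi\|\le Ce^{-\gamma L}.
\label{real}
\end{equation}

Fix a real point $\xi^0$ and consider the process with these parameters. Let $\sqrt{D_i}\,h_i$ be the drift of sensor $i$ at $\xi$ minus its drift at $\xi^0$. Put
\[
\Lambda_\xi=\exp\sum_i\left(\int h_i\,dW_i-\frac12\int h_i^2\,dt\right),
\]
with integrals over $[-L,L+1]$. This is almost surely an entire function of $\xi$. Let the frequencies vary in complex discs of radius $\varrho/L$ about their values at $\xi^0$, and the other coordinates in discs of radius $\varrho$. Then $|h_i|^2\le C+C\varrho^2y_i^2$.

Integrate Eq.~(\ref{ito}) at $\xi^0$ and multiply by $\mu_i/(4D_i)$. This shows that $\exp[(\mu_i^2/8D_i)\int y_i^2dt-CL]$ is bounded by the exponential supermartingale of $(\mu_i/2\sqrt{D_i})\int y_i\,dW_i$, so its mean is at most $1$. We also have the identity
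\[
|\Lambda_\xi|=\exp\sum_i\left(\int{\rm Re}\,h_i\,dW_i-\int({\rm Re}\,h_i)^2dt\right)\,
\exp\sum_i\frac12\int|h_i|^2dt .
\]
The square of the first factor has mean at most $1$. The sensors are independent, so for small $\varrho$ the Cauchy--Schwarz inequality gives
\begin{equation}
\langle|\Lambda_\xi|\rangle^2\le\Big\langle\exp\sum_i\int|h_i|^2dt\Big\rangle\le Ce^{CL}.
\label{complex}
\end{equation}

This bound includes Novikov's condition. By Girsanov's theorem, for real $\xi$ we obtain $M^L_\xi$ by weighting the spike count at $\xi^0$ with $\Lambda_\xi$. That count is at most $1+1/T$. Hence the same formula extends $M^L_\xi$ holomorphically, with norm at most $Ce^{CL}$.

Now apply Lemma~\ref{two} to $M^{L+1}_\xi-M^L_\xi$, using Eq.~(\ref{real}). These differences are exponentially small on discs of radius $c/L$ in the frequencies and of radius $c$ in the other coordinates. Summing over $L$, we find that $M_\xi$ is analytic in $\theta_i,A_i,\mu_i$ and uniformly bounded on a strip $|{\rm Im}\,\theta_i|\le\eta$. By Cauchy's estimate, the derivatives of order $j$ in all variables are dominated by the convergent series $\sum_LC\,j!\,(L/c)^je^{-\gamma L}$. So $M_\xi$ is infinitely differentiable in $\xi$.

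\subsection{The distribution for an arbitrary ratio}

Analyticity on the strip gives the Fourier expansion
\[
M_\xi=\sum_{j_1,j_2}M_{j_1,j_2}\,e^{{\rm i}(j_1\theta_1+j_2\theta_2)},\qquad
\|M_{j_1,j_2}\|\le Ce^{-\eta(|j_1|+|j_2|)} .
\]
Start the system at time $0$. The mean number of ISIs in $E$ that begin in $[t,t+1)$ equals $M_\xi(E)$ at the phases $\theta_i+\Omega_it$, up to $O(e^{-\gamma t})$.

These bounded counts have exponentially decaying covariances. Indeed, for two windows a distance $u$ apart, discard from the first the ISIs longer than $u/2$, using Eq.~(\ref{silence}), and then apply Eq.~(\ref{forget}). The strong law of large numbers therefore holds. Averaging over $t$ keeps only the terms with $j_1\Omega_1+j_2\Omega_2=0$:
\begin{equation}
R=\begin{cases}
M_{0,0},&\Omega_1/\Omega_2\text{ irrational},\\[2pt]
M_{0,0}+\sum_{l\ne0}M_{ln,-lm}\,e^{{\rm i}l(n\theta_1-m\theta_2)},&\Omega_1/\Omega_2=m/n .
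\end{cases}
\label{R}
\end{equation}
In both cases $M_{0,0}$ is the average of $R$ over the phases. We call its normalization $\bar\rho$ the \emph{tempered ISID}. Since $r\ge r_{\min}$, we have proved the following.

\begin{theorem}\label{th1}
For the system (\ref{model}), the long-time fraction $\rho(E)$ of ISIs in any Borel set $E$ exists almost surely and is nonrandom. The tempered ISID $\bar\rho$ is infinitely differentiable, in total variation, in $\Omega_i,A_i,\mu_i$. At irrational ratios $\rho=\bar\rho$. At the ratio $m/n$,
\[
\|\rho-\bar\rho\|\le Ce^{-\eta(m+n)},
\]
with $C,\eta>0$ uniform on compact sets of $\xi$. At fixed frequencies, $\rho$ and $\bar\rho$ are real analytic in $(A_1,A_2,\mu_1,\mu_2)\in(0,\infty)^4$.
\end{theorem}

Fractions that approach a number without being equal to it have denominators tending to infinity. So when the ratio approaches any value through other values, $\rho$ tends to $\bar\rho$ at that value.

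\subsection{Discontinuity at the just accords}

It remains to decide whether the sum in Eq.~(\ref{R}) changes the ISID. By analyticity, it is enough to show this for one choice of $(A_1,A_2,\mu_1,\mu_2)$, however far from the subthreshold regime. Fix a just ratio in $(1,4]$ and take
\[
\mu_i=1/H,\qquad A_i=H\sqrt{\Omega_i^2+\mu_i^2},\qquad H\to\infty .
\]

\emph{Localization of the kicks.} Put $\chi_i=1-\cos[\Omega_it+\theta_i-\arctan(H\Omega_i)]$ and $z_i=v_i+H\chi_i$. Then
\begin{equation}
dz_i=(1-z_i/H)\,dt+\sqrt{D_i}\,dW_i-dN_i ,
\label{z}
\end{equation}
and the sensor fires when $z_i=1+H\chi_i$. The zeros of $\chi_i$ converge to the lattice $\Gamma_i=\{t:\Omega_it+\theta_i\in\pi/2+2\pi\Z\}$. Write $\Gamma=\Gamma_1\cup\Gamma_2$.

We have $z_i\ge0$ initially and after every reset, and below zero the drift exceeds $1$. Hence
\[
z_i(t)\ge\inf_{s\le t}\{t-s+\sqrt{D_i}\,[W_i(t)-W_i(s)]\}.
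\]
At each zero of $\chi_i$ we have $z_i<1$, and above zero the drift is less than $1$. So for $t\ge b$, the value $z_i(t)$ is at most $1+b$ plus the oscillation of $\sqrt{D_i}\,W_i$ on $[t-b,t]$. Thus $z_i(t)$ is tight uniformly in $t\ge b$ and $H$. Moreover, for any $d>0$, the probability of a kick at distance at least $d$ from $\Gamma$, within a window of fixed length, tends to zero as $H\to\infty$. This holds uniformly over windows after time $b$.

\emph{A peak of the just ISID.} Take $\theta_1=\theta_2=0$, so that $\Gamma_2-\Gamma_1=g[(m-n)/4+\Z]$. Choose $t_i\in\Gamma_i$ with
\[
\tau=t_2-t_1>T+2,\qquad\tau\notin a\Z\cup b\Z .
\]
If $4$ does not divide $m-n$, any large difference will do. Otherwise $n\ge2$, because $m/n\le4$, and we take $\tau=(1+lmn)g$ with a large integer $l$.

At time $t_1-T-4$ the variables $|z_1|,|z_2|,v_-$ are below a fixed bound with probability at least $1/2$. From then until $t_2+1$, steer all neurons with slope $-K$, with one exception. The path for sensor $i$ rises by an amount $U$ during $[t_i-2h,t_i-h]$, where $h=\min(a,1)/4$. We choose $K$ large, then $U$ large, and then let $H\to\infty$. The $z_i$ stay bounded, so their drifts lie in $[0,2]$, and kicks occur only within $o(1)$ of $\Gamma$.

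After the first unit of time, $z_i\le1/2$ until the rise begins. At the zero of $\chi_i$ near $t_i$ we must again have $z_i<1$. By Eq.~(\ref{z}), this forces at least $U-C$ spikes within $o(1)$ of $t_i$, with $C$ independent of $U$. From $t_i+h$ onwards, $z_i\le1/2$ once more.

As in Sec.~\ref{memory}, the steered interneuron cannot fire without kicks after the second unit of time, and its potential has a lower bound independent of $U$. It is not refractory when either burst begins. For large $U$ it therefore fires once in each burst and never in between.

The probability of this event is bounded below independently of $H$, and the construction can be shifted by any multiple of $P$. With $E_\epsilon=[\tau-\epsilon,\tau+\epsilon]$ and $r\le1/T$, we obtain
\begin{equation}
\liminf_{H\to\infty}\rho(E_\epsilon)\ge c>0\qquad\text{for all }\epsilon>0,
\label{peak}
\end{equation}
where $c$ does not depend on $\epsilon$.

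\emph{Absence of this peak from the tempered ISID.} Consider an interneuron that receives no kicks. Let $\omega(u,w)$ be the supremum, over initial states, of the probability that it fires in $[u,u+w]$. For fixed $u>0$ we have $\omega(u,w)\to0$ as $w\to0$. To see this, note that a spike not preceded by a restart requires either $v(u)>1-w^{1/4}$ or a rise of $w^{1/4}$ within time $w$. The first event is unlikely because the Gaussian transition density is bounded, and the second by continuity of the paths. Any other spike follows one of boundedly many restarts, and the passage time from $v_r$ has a continuous distribution.

Since $\tau\notin a\Z\cup b\Z$, for almost all phases the periodic sets $\Gamma-\tau$ and $\Gamma$ are disjoint. Let $4d$ be their distance, and take $2\epsilon<d'<\min(d,1,T/4)$. An ISI in $E_\epsilon$ beginning at time $t$ falls into one of two cases.

\begin{enumerate}
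\item $\dist(t+\tau,\Gamma)\ge2d'$. The interval from the stopping time $t+\tau-\epsilon-d'/2$ to $t+\tau+\epsilon$ stays at distance at least $d'$ from $\Gamma$. By the strong Markov property, such ISIs have rate at most $\omega(d'/2,2\epsilon)/T+o(1)$.
\item $\dist(t+\tau,\Gamma)<2d'$. Then $t$ lies in one of at most $m+n$ fixed intervals per period, each of length $4d'$. Extended backwards by $d$, these intervals stay at distance at least $d$ from $\Gamma$. Such ISIs have rate at most $(m+n)\,\omega(d,4d')/P+o(1)$.
\end{enumerate}

Let $H\to\infty$, then $\epsilon\to0$, then $d'\to0$. Since $R(E_\epsilon)\le1/T$, Fatou's lemma allows us to average over the phases. Using $r\ge r_{\min}$, we find
\[
\lim_{\epsilon\to0}\limsup_{H\to\infty}\bar\rho(E_\epsilon)=0 .
\]

Comparison with Eq.~(\ref{peak}) shows that, for some $\epsilon$, the analytic function $\rho(E_\epsilon)-\bar\rho(E_\epsilon)$ is not identically zero on $(0,\infty)^4$. Its zeros form a null set. Taking the union over the countably many just ratios gives the next theorem.

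\begin{theorem}\label{th2}
Let $\theta_1=\theta_2=0$, and fix $\Omega_2$, the noise intensities, the couplings and the parameters of the interneuron. For Lebesgue almost every $(A_1,A_2,\mu_1,\mu_2)\in(0,\infty)^4$, we have $\rho\ne\bar\rho$ at every rational ratio in $(1,4]$. On this interval the ISID is then continuous in $\Omega_1/\Omega_2$ at each irrational point and discontinuous, even in the weak topology, at each rational point.
\end{theorem}

In particular, this applies to almost every point of the subthreshold region considered in Ref.~\cite{UDS}.

\section{Theoretical study for narrow peaks}

\subsection{Presuppositions}

We now ask whether the tempered statistics themselves distinguish the just ratios. By Theorem~\ref{th1} they are smooth for the system (\ref{model}), so an exact singularity can appear only in an idealization. We take the picture behind the theory of Ref.~\cite{UDS} and give the sensors' peaks zero width.

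\begin{enumerate}
\item The sensors can fire only at the \emph{sites} of $\Gamma_1=a\Z$ and $\Gamma_2=x+b\Z$. At each site of $\Gamma_i$, sensor $i$ fires independently with probability $s_i\in(0,1)$.
\item The interneuron fires only on receiving a spike outside its refractory period. For a spike of sensor $i$ it does so with probability $\Phi_i(u)$. Here $u$ is the age of the last spike received from the other sensor since the refractory period ended, and $u=\infty$ if there was none.
\item The functions $\Phi_i$ are continuously differentiable and satisfy $\Phi_i\ge\Phi_{0i}$, where $0<\Phi_{0i}<1$. They equal $\Phi_{0i}$ for $u\ge T_b$, the lifetime of the background left by an unsuccessful spike.
\end{enumerate}

Put $p_i=s_i\Phi_{0i}$. Let $X_1(x)$ and $X_2(x)$ be the probabilities of an output at the sites $0\in\Gamma_1$ and $x\in\Gamma_2$. Let $Q(x)$ be the probability that these two sites carry consecutive outputs. Define
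\begin{equation}
\bar r=\frac1{ab}\left[\int_0^bX_1\,dx+\int_0^aX_2\,dx\right],\qquad
\bar\sigma=\frac1{ab\,\bar r}\int_{-\infty}^\infty Q\,dx .
\label{avg}
\end{equation}

At an irrational ratio, Weyl's equidistribution theorem identifies $\bar r$ with the mean firing rate. ISIs whose two ends come from the same sensor form sharp lines on $a\Z\cup b\Z$. The others have the density $[Q(t)+Q(-t)]/(ab\,\bar r)$. So $\bar\sigma$ is the \emph{weight of the blurred part} of the ISID. We use Eq.~(\ref{avg}) to define $\bar r$ and $\bar\sigma$ at rational ratios too.

We vary only $a$, writing $a=a_0+\varepsilon$ with $a_0=nb/m$. The signed beat frequency is
\[
\nu=\frac na-\frac mb=-\frac{m\varepsilon}{ab}.
\]
Throughout this section the refractory period is assumed to be nonresonant:
\begin{equation}
2T\notin g\Z,\qquad g=b/m .
\label{nonres}
\end{equation}

\subsection{A formula for the corners}

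Let $F(x,a)$ be a probability determined by finitely many sites. It is piecewise continuously differentiable. Near $a_0$ it can jump only when two sites change order or when their distance passes through $T$. This happens on the lines
\[
x+jb-ia=c_0,\qquad c_0\in\{0,T,-T\},\quad i,j\in\Z .
\]
By Eq.~(\ref{nonres}), all such lines through one point $(x_0,a_0)$ have the same $c_0$. They correspond to \emph{critical pairs} of sites, which repeat with period $P$. The line of the $l$th pair is $x=x_0+(i_0+lm)\varepsilon$.

Call a line \emph{crossed} if $x$ lies to its right. Let $F_S$ be the limit of $F$ at $(x_0,a_0)$ when the set of crossed lines is $S$. Between lines $l$ and $l+1$ lies an $x$-interval of length $m|\varepsilon|$. On it the crossed lines are those with index $\le l$ if $\varepsilon>0$, and those with index $>l$ if $\varepsilon<0$. Add these intervals to the two outer ones, on which no line or every line is crossed. The integral over a small fixed neighbourhood of $x_0$ becomes
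\begin{equation}
\int F\,dx=\mathrm{const}+\mathrm{const}\cdot\varepsilon
+\frac{m|\varepsilon|}{2}\sum_l\left(F_{\le l}+F_{>l}-F_{\Z}-F_\varnothing\right)+o(\varepsilon).
\label{corner}
\end{equation}
Each bracket vanishes if $F_S$ depends on at most one line. A corner therefore requires memory that spans a whole overall period.

\subsection{Short memory and the blurred part of the distribution}

Assume that $\max(T,T_b)<a_0$. As in Ref.~\cite{UDS}, let two simultaneous spikes be suprathreshold and a single spike subthreshold. In the present terms this means $\Phi_i(0)=1$ and $\Phi_{0i}<1/2$.

Since $m>n$, at $a=a_0$ every period contains a gap of length $a_0$ between consecutive sites. Such a gap erases the interneuron's memory, and it still does so for nearby $(x,a)$. These gaps cut the output into independent pieces, each containing at most one critical pair. Hence $X_1$ and $X_2$ each depend locally on at most one line. At an endpoint of the integrals in Eq.~(\ref{avg}), that line is the boundary itself. By Eq.~(\ref{corner}), $\bar r$ is differentiable at $a_0$.

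The function $Q$ is a product over pieces. If both marked sites lie in one piece, there is no corner. Otherwise the earlier site must be the last output of its piece, the intermediate pieces must be silent, and the later site must be the first output of its piece. Only the first of these factors involves the refractory rule. So the lines with $c_0=\pm T$ give no corner.

For $c_0=0$, each critical pair is a coincidence and forms a piece by itself. In either order, its limiting probability of silence is
\[
Z=(1-p_1)(1-p_2)-s_1s_2(1-\Phi_{01})(1-\Phi_{02}).
\]
Two lines can therefore matter only if both marked sites belong to coincidences. This means $x_0=\pm lP$ with $l\ge1$.

A coincidence gives at most one output. Its $\Gamma_1$ site fires with probability $s_1\Phi_{01}$ if it comes first, and with probability $s_1[(1-s_2)\Phi_{01}+s_2(1-\Phi_{02})]$ if it comes second. The advantage of coming second is
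\[
\Delta=s_1s_2(1-\Phi_{01}-\Phi_{02})>0,
\]
and by symmetry it is the same for the $\Gamma_2$ site.

Let $Y$ be the probability that the $m+n-2$ sites between two successive coincidences give no output. At $x_0=\pm lP$ the intermediate pieces contribute the factor $Y^lZ^{l-1}$. Crossing the line of one end pair changes its factor by $\Delta$, and crossing the line of the other changes its factor by $-\Delta$. So exactly $l$ brackets in Eq.~(\ref{corner}) are nonzero, and each equals $\Delta^2Y^lZ^{l-1}$.

We may sum over all $x_0$. Indeed, near $|x|=L$ the function $Q$ has $O(L)$ factors with derivatives $O(L)$, and it has $O(L)$ jump lines with slopes $O(L)$. With any one factor omitted, the product is still $O(e^{-cL})$. The integral over an interval of length $g$ is thus Lipschitz in $a$ with constant $O(L^2e^{-cL})$. Dominated convergence then applies to its one-sided derivatives.

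The total coefficient of $m|\varepsilon|$ in $\int Q\,dx$ is therefore $\Delta^2\sum_{l\ge1}lY^lZ^{l-1}$, which gives the following.

\begin{theorem}\label{th3}
In the narrow-peak model, let $m/n>1$ satisfy Eq.~(\ref{nonres}). Assume that $\max(T,T_b)<a_0$, $\Phi_i(0)=1$ and $\Phi_{0i}<1/2$. Then $\bar r$ is differentiable at $a_0$, whereas
\begin{equation}
\bar\sigma=\bar\sigma(a_0)+\mathrm{const}\cdot\nu+\frac{\kappa}{\bar r(a_0)}\,|\nu|+o(\nu),\qquad
\kappa=\frac{\Delta^2\,Y}{(1-YZ)^2}>0 .
\label{kappa}
\end{equation}
\end{theorem}

Relative to the linear trend, mistuning in either direction adds $\kappa$ blurred intervals per beat. While the interneuron remains silent, each site of $\Gamma_i$ fires it with conditional probability between $p_i$ and $s_i$. Hence
\begin{equation}
\Delta^2(1-s_1)^{m-1}(1-s_2)^{n-1}\le\kappa\le\frac{\Delta^2}{(1-Z)^2}\,(1-p_1)^{m-1}(1-p_2)^{n-1}.
\label{bounds}
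\end{equation}

The condition on the time scales holds for the three accords used to test the theory in Ref.~\cite{UDS}. There $T\approx6.3$, the background is cut off at about $8.7$, and $a_0>9.3$. That cut-off is abrupt, whereas we have required a smooth one.

\subsection{Long refractory periods and the firing rate}

Now allow any $T$ satisfying Eq.~(\ref{nonres}), but remove the background, so that $\Phi_i\equiv\Phi_{0i}$. Each site $w\in\Gamma_i$ is then independently \emph{effective} with probability $p_w=p_i$. The interneuron fires at every effective site outside its refractory period. A stretch longer than $T$ with no effective site erases its memory. So a change made a time $L$ earlier alters a firing probability by $O(e^{-cL})$.

Truncate the lattices to the indices $|i|\le mL$ and $|j|\le nL$. Successive truncations of $X_1$ and $X_2$ differ by step functions of size $O(e^{-cL})$, with $O(L)$ jump lines of slope $O(L)$. As before, we may pass to the limit in Eq.~(\ref{corner}). Interchanging two coincident sites affects no other site, so $c_0=0$ contributes no corner.

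For $c_0=T$ there are $m$ critical points $x_0$ in the first integral for $\bar r$ and $n$ in the second. They describe a single periodic configuration, seen from each of its $m+n$ sites per period. In this configuration a $\Gamma_2$ site follows a $\Gamma_1$ site at distance exactly $T$ once per period.

Say that a site $u$ \emph{blocks} $w$ if $0<w-u<T$, or if $(u,w)$ is a critical pair whose index belongs to a set $S$. Let $X_w^S$ be the resulting firing probability. The brackets in Eq.~(\ref{corner}) are unchanged when crossed and uncrossed lines are exchanged. By periodicity, their total is
\begin{equation}
J=\sum_w\left(X_w^{\le0}+X_w^{>0}-X_w^{\Z}-X_w^{\varnothing}\right),
\label{J}
\end{equation}
where $w$ runs over all sites. The terms vanish before pair $1$ and decay exponentially after it. Let $J^L$ be the same sum for the system restricted to $L$ periods on either side. Then $J^L\to J$ exponentially fast, locally uniformly in $(p_1,p_2)\in(0,1)^2$.

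At most one of the sites blocking $w$ can fire. This gives the discrete form of the usual dead-time balance equation (see, e.g., Ref.~\cite{Deger}),
\begin{equation}
X_w=p_w\Big(1-\sum_{u\text{ blocks }w}X_u\Big).
\label{balance}
\end{equation}
Call a nonempty sequence of sites a \emph{chain} if each blocks the next. Iterating Eq.~(\ref{balance}) in a finite system gives $\sum_wX_w=\sum_{\mathcal C}(-1)^{|\mathcal C|-1}\prod_{w\in\mathcal C}p_w$, summed over chains. In the combination (\ref{J}), a chain cancels unless its steps include a critical pair of index $\le0$ and one of index $>0$. Calling such chains \emph{bridges}, we obtain
\begin{equation}
J^L=\sum_{\text{bridges }\mathcal C}(-1)^{|\mathcal C|}\prod_{w\in\mathcal C}p_w .
\label{bridges}
\end{equation}
Time reversal preserves this sum and exchanges $c_0=T$ with $c_0=-T$. Both cases therefore contribute equally, and the coefficient of $|\nu|$ in $\bar r$ is $J$.

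If $T<a_0$, no chain can cross the gap of length $a_0$ that occurs in every period. There are no bridges, and $J=0$.

If $T>a_0$, each site of $\Gamma_1$ blocks the next, and each site of $\Gamma_2$ blocks the following site of $\Gamma_1$. So bridges exist. At most $C^j$ of them have $j$ sites, and hence the series (\ref{bridges}) with $L=\infty$ converges absolutely for small $p_i$. Its terms of lowest degree all have the same sign, so $J$ is not identically zero. The polynomials $J^L$ are bounded by $Ce^{CL}$ on bounded complex sets. Lemma~\ref{two}, applied to $J^{L+1}-J^L$, now shows that $J$ is analytic throughout $(0,1)^2$. We have proved the last theorem.

\begin{theorem}\label{th4}
In the narrow-peak model with $\Phi_i\equiv\Phi_{0i}$, let $m/n>1$ satisfy Eq.~(\ref{nonres}). Then
\[
\bar r=\bar r(a_0)+\mathrm{const}\cdot\nu+J\,|\nu|+o(\nu),
\]
with $J$ given by Eq.~(\ref{J}). If $T<a_0$, then $J=0$. If $T>a_0$, then $J$ is real analytic in $(p_1,p_2)\in(0,1)^2$ and is nonzero almost everywhere.
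\end{theorem}

For instance, if $T/b$ is irrational, Eq.~(\ref{nonres}) holds for all ratios at once. For almost all $(p_1,p_2)$, the firing rate then has a corner at every rational ratio above $\max(1,b/T)$, and at no rational ratio between $1$ and that value.

\subsection{Example for the mistuned octave}

Take $m/n=2$, $p_1=p_2=p=1-q$ and $a_0<T<3a_0/2$. The octave of Ref.~\cite{UDS} has $T\approx1.2a_0$. Each period consists of two sites of $\Gamma_1$ followed by one of $\Gamma_2$, and the first and third sites form the critical pair.

Let $X$ be the firing probability at the first site. Equation (\ref{balance}) gives its value $X'$ one period later and the mean number $N$ of outputs in the period:
\[
\begin{array}{lll}
\text{pair blocking:}&\quad X'=pq^2+p^2(1+q)X,&\quad N=1-q^2+q^2X,\\
\text{pair not blocking:}&\quad X'=pq^2+p^2qX,&\quad N=1-q^2+(1-pq)X .
\end{array}
\]
The two fixed points are $pq/(1+pq)$ and $pq^2/(1-p^2q)$. The derivatives of the total subsequent count with respect to $X$ are $q/(1+pq)$ and $(1-pq)/(1-p^2q)$, respectively. Equation (\ref{J}) becomes
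\[
J=\left(\frac{pq}{1+pq}-\frac{pq^2}{1-p^2q}\right)\left(\frac{1-pq}{1-p^2q}-\frac{q}{1+pq}\right)
=\frac{p^4q}{(1+pq)^2(1-p^2q)^2}.
\]
Relative to the linear trend, a mistuned octave adds this many output spikes per beat, whether it is sharp or flat.

\section{Relation to the hypotheses of consonance and dissonance}

Helmholtz \cite{Helmholtz} attributed the roughness of a mistuned consonance to beats between nearly coincident harmonics. Their frequency is $|nf_1-mf_2|=|\nu|$. Such beats can also be heard with two pure tones \cite{Plomp}. Theorems~\ref{th3} and~\ref{th4} show how this frequency can enter a long-time statistic of a single neuron. The harmonics are supplied by the sensors' spikes, and each beat adds a fixed amount to a mean count.

Boomsliter and Creel \cite{Boomsliter} instead emphasized the length of the overall period. In our formulas it controls the coefficient of the beat term. A corner needs memory that connects two critical pairs one overall period apart, and Eq.~(\ref{bounds}) shows that $\kappa$ falls exponentially with the number $m+n-1$ of states in that period. The two hypotheses thus correspond to the two factors of the product $\kappa|\nu|$.

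\section{Discussion and conclusions}

For cosine inputs and almost all sensor parameters, the long-time ISID of a just accord within two octaves is not the limit of the ISIDs of nearby accords. The finite set of states used in Ref.~\cite{UDS} therefore cannot be carried over to tempered tuning by continuity. The appropriate object is $\bar\rho$. It is also, up to an exponentially small error, the ISID of any just accord with large $m+n$.

In the narrow-peak model the tempered statistics still carry the arithmetic of just intonation, through their corners. Under the short-memory assumptions, the corners appear in the weight of the blurred part. For a purely refractory neuron that cannot follow the upper tone cycle by cycle, they generically appear in the mean firing rate.

These results have several limitations. Theorem~\ref{th2} does not certify any particular numerical parameter set, and it gives no lower bound for the jump. All our statistics are long-time limits, and finite observation times broaden the resonances \cite{Casado,Cubero}. We have not derived the narrow-peak model as a limit of Eq.~(\ref{model}), whose tempered firing rate is smooth. Finally, a corner need not be a local extremum, since it sits on a linear trend. Whether rounded corners remain measurable at physiological spike jitter is left open.

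\end{document}
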